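# The Optimality of Bias Windows at the Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relational learners limit the number of variables per rule because the covering test is exponential in that number. This study asks what the limit costs when the examples are random interpretations at the phase transition. For every theory, we show that an efficient statistic which sees more of the label than a small window does can be used to locate objects involved in solutions. For theories guarded by a symmetric expanding pattern, such as a clique, this yields a matching algorithm for the pattern. Consequently, if matching a pattern with $x$ variables among $L$ constants costs $L^{\Omega(x)}$, then learning a finite class of such theories costs $L^{\Theta(W)\pm O(1)}$, where $W\le x$ is the smallest window that separates the class. The lower bound applies to all algorithms. Single rules realize every $W$ from $3$ to $x/2$, and the hardest of them require $L^{\Omega(x)}$ if and only if the average-case clique problem does.

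## 1 INTRODUCTION

A relational learner can read its examples in two familiar ways. It can match long rules against them, at a price exponential in the number of variables. Or it can stay within a *bias window*, in the sense of Koriche [12], and consult only rules with few variables. The choice matters most at the phase transition of the covering test, where matching is expensive and short rules say little. Koriche ends his study by calling for a competence map of windowing in this region. Such a map should say when small windows are enough, and whether any other method succeeds when they are not.

Earlier work on the difficulty of relational learning follows an *experimental* line and a *worst-case* line. In the first, Giordana and Saitta [5] exhibited the phase transition, and Botta et al. [1] found a region in which all the learners they tested fail. Experiments cannot tell whether the failure belongs to those learners or to the problem.

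In the second line, existential rules are known to be hard to learn under adversarial distributions [7, 3], but these results do not concern random data. Nor does the hardness of matching formally imply the hardness of learning. A learner only has to name a rule, and it need not evaluate it. Indeed, with membership queries, conjunctive rules are efficiently learnable although their covering test is NP-complete [3].

In this paper, we derive a competence map that is valid for all algorithms. It rests on three results.

- For every theory and all densities, correlation with the label beyond a window of $D$ variables can be converted into finding $D$ objects that occur in solutions (Theorem 3).
- For guarded theories, this ability gives a fast matching algorithm (Theorem 6). So, when matching is hard, the better of two naive learners is optimal up to a constant factor in the exponent. One estimates frequencies in a window, and the other runs exhaustive covering tests (Theorem 7).
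- Explicit pairs of single rules have any prescribed window number from $3$ to $x/2$. An $L^{\Omega(x)}$ lower bound for learning the hardest pair is equivalent to such a bound for finding cliques at their threshold (Proposition 8 and Corollary 9).

The reductions are unconditional. Hardness of matching is assumed only to turn them into lower bounds.

The belief that small pattern counts capture efficient algorithms is known as the low-degree heuristic [10]. The closest result we know is due to Nagda and Raghavendra [13], following Hirahara and Shimizu [9]. Assuming the planted clique conjecture, they show that low-degree tests have essentially optimal advantage in detecting a polynomially large clique in a dense graph. Here solutions have constant size, arise naturally, may overlap, and determine the label through an arbitrary theory.

Several tools are borrowed. We use the decomposition of Efron and Stein [4], and bound a list by orthogonality as Goldreich and Levin [6] do. Lemma 4 adapts the usual direct product argument to overlapping solutions, and Lemma 5 adapts the embedding method of [8, 9]. Our explicit rules use a twist in the manner of Cai, Fürer and Immerman [2].

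Section 2 gives the setting. Sections 3 and 4 contain the reduction, section 5 draws the map, and section 6 discusses its limits.

## 2 WINDOWS AND GUARDS

### 2.1 Basic Terminology

We fix a finite set of predicates, with arities between $1$ and $a$, where $a\ge2$. The constants are $[L]=\{1,\dots,L\}$. In a *random interpretation* $I$, ground atoms are true independently, with a density that may depend on the predicate and on $L$. One distinguished predicate $E$ is an undirected graph without loops, with one coin for each pair.

A *rule* is an existentially quantified conjunction of literals and inequalities, without constants. Predicates may be repeated. A *theory* is a finite disjunction of rules, identified with its classifier $f(I)\in\{0,1\}$. A *solution* is an assignment that satisfies one of the rules. A constant is *active* if it occurs in a solution.

Algorithms are Boolean circuits with coins of any bias, and their cost is their size. Our lower bounds therefore also cover randomized programs. Asymptotic notation refers to $L\to\infty$, with the theories and the other numerical parameters fixed. In exponents, $O(\cdot)$ hides only absolute constants, and all polynomial bounds have absolute degree.

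A *learner with error* $\varepsilon$ for a finite class $\mathcal F$ receives independent examples $(I,f(I))$ of an unknown $f\in\mathcal F$. With probability at least $2/3$, it names a theory $f'$ with $\Pr[f\ne f']\le\varepsilon$. It may choose from any fixed finite set of theories containing $\mathcal F$.

### 2.2 Window Profiles

Let $I_D$ be the set of facts of $I$ that mention only the constants $1,\dots,D$. The *$D$-profile* of $f$ is the joint law of $I_D$ and $f(I)$. By symmetry, it records how often the rules with at most $D$ variables are satisfied in positive and in negative examples. The total variation distance between two profiles is

$$d_D(f,f')=\mathbb E\,\big|\,\mathbb E[f-f'\mid I_D]\,\big|.$$

**Definition 1.** *Let $\mathcal F$ be a finite class of theories with $x$ variables per rule. Its* window number $W=W(\mathcal F,\varepsilon,L)$ *is the least $D\in\{1,\dots,x-1\}$ such that*

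$$d_D(f,f')\ge L^{-3D}\quad\text{for all } f,f'\in\mathcal F \text{ with } \Pr[f\ne f']>\varepsilon .$$

*If there is no such $D$, then $W=x$.*

For a constant $i$, let $\mathsf{Av}_i$ average a function of $I$ over all atoms that mention $i$. These operators are commuting orthogonal projections. Every function $g$ is thus the orthogonal sum of its components

$$g_S=\prod_{i\in S}(1-\mathsf{Av}_i)\prod_{i\notin S}\mathsf{Av}_i\;g,\qquad S\subseteq[L].$$

We write $g^{<D}=\sum_{|S|<D}g_S$.

For $g=f-f'$, the norm of $g_S$ depends only on $|S|$. Moreover $\mathbb E[g\mid I_D]=\sum_{S\subseteq[D]}g_S$ and $|g|\le1$. Hence

$$\|g^{<D}\|_2^2\le L^D\,\big\|\mathbb E[g\mid I_D]\big\|_2^2\le L^D d_D(f,f').\tag{1}$$

### 2.3 Guarded Theories

**Definition 2.** *A* guard *is a connected vertex-transitive graph $G$ with $x\ge3$ vertices. A theory is* guarded *by $G$ if each of its rules has exactly one variable per vertex, requires these variables to be distinct, and contains $E(u,v)$ for every edge $uv$ of $G$. The other literals are arbitrary.*

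Let $\Delta$ be the degree of $G$. For guarded theories, $E$ has density $p=\lambda L^{-2/\Delta}$ with a constant $\lambda\ge1$. This is the phase transition for containing $G$. The other densities are unrestricted.

The *weight* of a graph $K$ is $w(K)=|V(K)|-2|E(K)|/\Delta$. The expected number of embeddings of $K$ is then $\Theta(L^{w(K)})$. For $U\subseteq V(G)$, let $w(U)$ be the weight of the induced subgraph. It equals the number of edges leaving $U$, divided by $\Delta$. Thus $w(U)=w(V(G)\setminus U)$ and

$$c\,\min(|U|,x-|U|)\le w(U)\le\min(|U|,x-|U|),\tag{2}$$

where $c\in(0,1]$ is the conductance of $G$. For cliques, $c\ge1/2$.

Suppose we add to $K$ a copy of $G$ whose vertices already in $K$ form the set $U$. Counting the new vertices and edges gives

$$w(K\cup G)\le w(K)-w(U).\tag{3}$$

So every union of copies has weight at most $0$, and every fixed moment of the number of copies is bounded.

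A *planted instance* is a pair $(J,s)$, where $s:V(G)\to[L]$ is a uniform injection and $J$ is a random graph to which $s(G)$ has been added. A *matcher* receives $J$, with background density $L^{-2/\Delta}$. It lists embeddings of $G$ into $J$, and the list must include $s$ with probability at least $1/2$. The *matching exponent* $\kappa=\kappa(G,L)$ is defined by letting $L^\kappa$ be the least size of a matcher.

## 3 SEEING BEYOND A WINDOW

This section applies to all theories, guarded or not. A *statistic* is a circuit that maps an interpretation to $\{-1,0,1\}$. We write $h(I)$ for its expected output.

For a set $A$ of $D$ constants, let

$$\Pi_A=\prod_{i\in A}(1-\mathsf{Av}_i)\prod_{i\notin A,\ i<\max A}\mathsf{Av}_i .$$

This projection keeps the components $g_S$ for which $A$ consists of the $D$ smallest elements of $S$. The projections $\Pi_A$ are therefore mutually orthogonal, and $\sum_A\Pi_Ag=g-g^{<D}$.

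The number $\Pi_Ah(I)$ is a signed sum of $2^D$ averages of $h$. It can be estimated by resampling atoms of $I$ and running the statistic. This gives the algorithm in figure 1.

```
Input: an interpretation I.
1. for every set A of D constants, estimate Π_A h(I) within θ/4,
   with total failure probability at most L^(-D);
2. list the sets whose estimate has absolute value at least 3θ/4;
3. return a uniform member of the list, if there is one.
```

**Figure 1:** LOCATE$(h,D,\theta)$

**Theorem 3.** *Let $f$ be any theory, let $N$ be its number of active constants, and let $M\ge1$ satisfy $\mathbb E N^{2D}\le M^2$. Suppose that a statistic $h$ of size $T$ satisfies*

$$\big|\mathbb E[h\,(f-f^{<D})]\big|\ge\delta .$$

*Then LOCATE, with $\theta=\delta/(2^{D+1}M)$, returns $D$ active constants with probability at least $2^{-O(D)}(\delta/M)^6$. Its size is polynomial in $T$, $L^{a+D}$ and $M/\delta$.*

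For comparison, a blind guess succeeds with probability $O(ML^{-D})$.

*Proof.* Let $f^{-B}(I)$ be the value of the theory when the constants in $B$ are removed from the domain. If $i\in B\subseteq A$, then $\mathsf{Av}_i$ fixes $f^{-B}$ and annihilates $\Pi_Ah$, so these two functions are orthogonal. Therefore

$$\mathbb E[h(f-f^{<D})]=\sum_A\mathbb E[\Pi_Ah\cdot f]=\sum_A\mathbb E\Big[\Pi_Ah\sum_{B\subseteq A}(-1)^{|B|}f^{-B}\Big].$$

The solutions that remain after removing $B$ are exactly those that avoid $B$. If some $i\in A$ is inactive, the terms for $B$ and $B\cup\{i\}$ thus cancel. Calling $A$ active when all its members are active, we obtain

$$\delta\le2^D\,\mathbb E\sum_{A\text{ active}}|\Pi_Ah|.$$

There are at most $N^D$ active sets, so the terms with $|\Pi_Ah|<\theta$ contribute at most $2^D\theta M=\delta/2$. Let $Y$ count the active sets with $|\Pi_Ah|\ge\theta$. Since $|\Pi_Ah|\le2^D$, we have $\mathbb EY\ge\delta/(2\cdot4^D)$. By Cauchy–Schwarz,

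$$\Pr[Y\ge1]\ge(\mathbb EY)^2/M^2\ge\theta^2/4^D .$$

The event $\mathcal E$ that the list contains an active set has at least half this probability.

Let $Z$ be the length of the list. When the estimates are accurate, every listed set has $|\Pi_Ah|\ge\theta/2$. Orthogonality gives $\sum_A\|\Pi_Ah\|_2^2\le1$, so $\mathbb EZ\le4/\theta^2+1\le5/\theta^2$. By Cauchy–Schwarz again, the success probability is at least

$$\mathbb E[\mathbf 1_{\mathcal E}/Z]\ge\frac{\Pr[\mathcal E]^2}{\mathbb EZ}\ge\frac{\theta^6}{20\cdot16^D}.$$

The size bound follows from Hoeffding's inequality. □

## 4 FROM ACTIVE CONSTANTS TO MATCHING

For a guarded theory, active constants lie in copies of the guard. Three obstacles separate LOCATE from a matcher. Its constants may be spread over several overlapping copies, it succeeds only rarely, and it finds only part of a copy. We remove these obstacles in turn.

### 4.1 Isolating One Copy

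For $B\subseteq V(G)$, a *$B$-guesser* receives the graph of a planted instance and either abstains or proposes a value for $s|_B$. Its *yield* $\rho$ is the probability of a correct answer. Its *precision* $\gamma$ is the probability of a correct answer given that it answers.

**Lemma 4.** *Fix $b>0$ and $D\ge2b/c$, and put $\eta=6b/(cD)$. Suppose that a circuit of size $T$, given a random interpretation, returns with probability $\Omega(L^{-b})$ a tuple of $D$ distinct constants that all lie in copies of $G$. Then, for some nonempty $B$, there is a $B$-guesser at density $p$ with yield $\Omega(L^{-3b/c})$, precision $\Omega(L^{-\eta|B|})$ and size polynomial in $T$ and $L^a$.*

*Proof.* When the circuit succeeds, choose a copy of $G$ through each returned constant. The union of these copies is a graph with $D$ labelled *marks* and a distinguished sequence of copies. There are $O(1)$ possible shapes. A union bound over shapes and embeddings gives one shape $K$ with

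$$\pi L^{w(K)}=\Omega(L^{-b}).\tag{4}$$

Here $\pi$ is the probability that the circuit returns the images of the marks when $K$ is planted by a uniform injection. Since there are finitely many shapes, $w(K)\ge-b$ for large $L$.

*The copies overlap little.* Add the copies in order. Call a copy *major* if at most $x/2$ of its vertices were already present, and *minor* otherwise. Number the major copies $1,\dots,t$, and let $U_j$ and $N_j$ be the old and new vertices of copy $j$. Put $u=\sum_j|U_j|$, and let $z$ count the vertices introduced by minor copies. By (2) and (3),

$$u+z\le-w(K)/c\le b/c.\tag{5}$$

In particular, at least $D-z\ge D/2$ marks lie in the sets $N_j$.

Call an edge *inner* if, for some $j$, it belongs to major copy $j$ and has both ends in $N_j$. Let $e$ count the other edges of $K$. Since $w(N_j)=w(U_j)\le|U_j|$, with these weights taken in $G$, we have

$$w(K)=z+\sum_jw(N_j)-2e/\Delta\le z+u-2e/\Delta .$$

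Together with (4) and (5), this gives

$$\pi L^{-u}p^{e}\ge\pi L^{w(K)-2u-z}=\Omega(L^{-3b/c}).\tag{6}$$

*Detaching the copies.* For $0\le j\le t$, let $K_j$ be $K$ with the vertices of $N_{j+1},\dots,N_t$ deleted. In *experiment $j$*, we draw a random interpretation, plant $K_j$ by a uniform injection, and plant $t-j$ further copies of $G$ independently. Let $\pi_j$ be the probability that the circuit is then correct on all marks in $N_1\cup\dots\cup N_j$. Thus $\pi_0=1$ and $\pi_t\ge\pi$.

Let $B_j\subseteq V(G)$ correspond to the marks in $N_j$. We define a $B_j$-guesser as follows. Given $J$, it draws the other predicates, plants $K_{j-1}$ and $t-j$ further copies, and runs the circuit. It knows where the marks in $N_1\cup\dots\cup N_{j-1}$ are, and it abstains unless the circuit is correct on them. Otherwise it returns the constants proposed for the marks in $N_j$.

Counting the hidden copy $s(G)$, this simulation is experiment $j-1$. So the guesser answers with probability $\pi_{j-1}$.

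To bound its yield $\rho_j$, note that $U_j\subseteq V(K_{j-1})$. With probability $\Omega(L^{-|U_j|})$, the map $s$ agrees on $U_j$ with the placement of $K_{j-1}$ and avoids that placement elsewhere. The two maps then combine into a uniform injection of $K_j$.

The edges of $K_j$ that remain unplanted are those which meet $N_j$ and are not in copy $j$. Let $e_j$ be their number. The background graph contains them with probability $p^{e_j}$. Conditionally on both events, the simulation is exactly experiment $j$. Hence

$$\pi_{j-1}\ge\rho_j=\Omega\big(L^{-|U_j|}p^{e_j}\pi_j\big).\tag{7}$$

The edges counted by $e_j$ are not inner and do not belong to $K_{j-1}$, so $\sum_je_j\le e$. Iterating (7) and using (6) shows that every $\rho_j$ is $\Omega(L^{-3b/c})$.

The precisions $\gamma_j=\rho_j/\pi_{j-1}$ are at most $1$, and their product telescopes:

$$\prod_{j:B_j\ne\varnothing}\gamma_j\ \ge\ \prod_j\gamma_j=\Omega(L^{-3b/c}).$$

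Since $\eta\sum_j|B_j|\ge\eta D/2=3b/c$, some nonempty $B_j$ has $\gamma_j=\Omega(L^{-\eta|B_j|})$. □

### 4.2 Amplifying a Rare Success

The next lemma charges a small yield to the running time only. The length of the list depends on the precision.

**Lemma 5.** *Suppose that, at some density, a $B$-guesser has size $T$, precision $\gamma$ and yield $\rho\ge L^{-b}$ for a constant $b$. Then a circuit of size polynomial in $T$, $L$ and $1/\rho$ lists $L^{o(1)}/\gamma$ tuples that include $s|_B$ with probability $1-o(1)$.*

*Proof.* Let the guesser first relabel the constants at random and undo the relabelling in its answer. Its yield and precision are then the same for every $s$.

Put $q=\lceil\ln^2L\rceil$ and $n=\lfloor(L-x)/q\rfloor$. A *mask* consists of a uniform set $R$ of $n+x$ constants and a uniform subset of the pairs in $R$. A *trial* keeps the values of $J$ on the selected pairs, redraws all other pairs, and runs the guesser. The algorithm is given in figure 2.

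```
Input: the graph J of a planted instance.
1. draw ⌈q^(x+2)/γ⌉ independent masks;
2. for each mask, run ⌈q/ρ⌉ independent trials
   and record the first answer, if there is one;
3. return the recorded answers.
```

**Figure 2:** AMPLIFY

A mask is *good* if $R$ contains the image of $s$ and, within this image, exactly the planted edges are selected. This has probability $\Omega(q^{-x})$.

Given a good mask and the retained values, let $y$ and $y'$ be the probabilities that a trial answers correctly and that it answers at all. On average the trial sees a planted instance, so $\mathbb Ey=\rho$ and $\mathbb Ey'=\rho/\gamma$. By Markov's inequality, $y'\le q\rho/\gamma$ with probability $1-o(1)$.

We claim that also $y\ge\rho/2$ with probability $1-o(1)$. Fix $s$ and $q$ disjoint blocks of $n$ constants outside its image. For each block, draw a good mask on the union of that block and the image. Let $Y_i$ consist of the $i$th mask and its retained values. The masks share only planted edges, so the $Y_i$ are independent.

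Now condition on the guesser being correct on $J$. The relative entropy of the conditional law of $(Y_1,\dots,Y_q)$ from its original law is at most $\ln(1/\rho)$. Relative entropy from a product law is at least the sum of the marginal relative entropies. By symmetry, each of these is at most $\ln(1/\rho)/q=o(1)$. The likelihood ratio of $Y_i$ is $y/\rho$, so Pinsker's inequality gives $\mathbb E|y/\rho-1|=o(1)$. This proves the claim.

Thus, for all but an $o(1)$ fraction of the instances, at least half of the good masks satisfy both bounds. For such a mask, some trial answers with probability $1-o(1)$, and the first answer is correct with probability $y/y'\ge\gamma/(2q)$. Each mask drawn in step 1 therefore records $s|_B$ with probability $\Omega(\gamma q^{-x-1})$. All of them fail with probability $e^{-\Omega(q)}$. □

### 4.3 Completing the Match

**Theorem 6.** *There is an absolute constant $c_0\ge1$ with the following property. Let $f$ be guarded by $G$, and fix $C\ge a$ and $D\ge12C/c$. For every sufficiently large $L$, if a statistic $h$ of size at most $L^C$ satisfies $|\mathbb E[h(f-f^{<D})]|\ge L^{-C}$, then*

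$$\kappa(G,L)\le c_0D+12x\sqrt{\frac{C}{cD}} .$$

*Proof.* Put $\eta=36C/(cD)$. If $\eta\ge1$, exhaustive search gives the bound, so assume $\eta<1$.

By (3), Theorem 3 applies with $M=O(1)$ and gives success probability $\Omega(L^{-6C})$. Apply Lemma 4 with $b=6C$, and then Lemma 5. We obtain a nonempty set $B$ and a circuit of size $L^{O(D)}$ that lists $L^{\eta|B|+o(1)}$ tuples, including $s|_B$ with probability $1-o(1)$. An instance of density $L^{-2/\Delta}$ is brought to density $p$ by adding random edges.

For each automorphism $\sigma$ of $G$, the pair $(J,s\circ\sigma)$ has the same law as $(J,s)$. With probability $1-o(1)$, the list therefore contains the values of $s$ on every translate $\sigma(B)$.

By transitivity, a uniform translate contains a given vertex with probability $|B|/x$. Hence some $\lceil(x/|B|)\ln(1/\eta)\rceil$ translates leave at most $\eta x$ vertices uncovered. Try every choice of a listed tuple for each translate and of a constant for each uncovered vertex. Keep the choices that form embeddings into the original graph.

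The number of choices is at most

$$L^{\eta x(2+\ln(1/\eta))+o(1)}\le L^{2x\sqrt\eta+o(1)},$$

where we used $1+\ln y\le y$ with $y=\eta^{-1/2}$. Each is checked with $L^{O(1)}$ gates. □

## 5 THE COMPETENCE MAP

### 5.1 The Cost of Learning

We can now determine the cost of learning any finite class of theories with hard guards. Different theories in the class may have different guards.

**Theorem 7.** *There is an absolute constant $\alpha>0$ with the following property. Let $\mathcal F$ be a finite class of theories whose guards have $x$ vertices, degree $\Delta$ and conductance at least $c$. Fix $\varepsilon,\beta\in(0,1)$. For every sufficiently large $L$, with $W=W(\mathcal F,\varepsilon,L)$:*

1. *$\mathcal F$ has a learner with error $\varepsilon$ and size at most $L^{6W+a+1}$.*
2. *If all the guards satisfy $\kappa\ge\beta x$, then every learner for $\mathcal F$ with error $\varepsilon/2$ has size at least $L^{\alpha c\beta^3W-a-2}$.*

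*Proof.* For part 1, suppose first that $W<x$. A $W$-profile is a law on $O(1)$ outcomes. So $O(L^{6W})$ examples estimate it within $L^{-3W}/4$ in total variation, with probability at least $2/3$. Store the profiles of the theories in $\mathcal F$ within $L^{-3W}/8$, and return the theory whose stored profile is closest to the estimate. Its distance $d_W$ from the target is less than $L^{-3W}$, so its error is at most $\varepsilon$.

If $W=x$, minimize the empirical error on $O(1)$ examples by exhaustive covering tests.

For part 2, consider a learner of size $L^\ell$. We may assume $\ell\le x$. Put

$$C=\lceil\ell\rceil+a,\qquad D=\lfloor\beta W/(2c_0)\rfloor .$$

These integers range over finite sets. We show that $C\ge c\beta^2D/576$, which gives the claim with $\alpha=1/(1152c_0)$. The inequality is immediate if $D<12C/c$, so assume $D\ge12C/c$.

Since $1\le D<W$, there are $f,f'\in\mathcal F$ with $\Pr[f\ne f']>\varepsilon$ and $d_D(f,f')<L^{-3D}$. No theory is within $\varepsilon/2$ of both. A table lookup on the learner's output therefore distinguishes the two targets with advantage at least $1/3$.

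The learner reads at most $L^\ell$ examples. Change their labels from $f$ to $f'$ one example at a time. Some step changes the acceptance probability by at least $L^{-\ell}/3$. By averaging, we can fix the other examples and preserve this gap.

This leaves a test $\tau(I,y)\in\{0,1\}$ on one labelled example. The statistic $h(I)=\tau(I,1)-\tau(I,0)$ has size at most $L^C$ and satisfies

$$|\mathbb E[h(f-f')]|\ge L^{-\ell}/3\ge3L^{-C}.$$

By (1), the part $(f-f')^{<D}$ contributes at most $L^{-D}\le L^{-C}$. So $f$ or $f'$ satisfies the premise of Theorem 6, and

$$\beta x\le\frac{\beta x}{2}+12x\sqrt{\frac C{cD}} .$$

This rearranges to $C\ge c\beta^2D/576$. □

When $W<x$, the learner in part 1 reads only the label and the facts about $W$ fixed constants in each example. Part 2 shows that reading everything else can improve the exponent by at most a constant factor, apart from the additive term.

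### 5.2 Single Rules of Prescribed Difficulty

It remains to see which window numbers occur. Let the guard be the clique on $x$ vertices, and fix $3\le r\le x/2$. Add unary predicates $P_1,\dots,P_r$ and a binary predicate $F$, all of density $1/2$. A constant has *type* $i$ if $P_i$ is the only unary predicate it satisfies. Indices are taken modulo $r$.

We define two rules. In both, the variables $u_i$ and $v_i$ have type $i$, and the remaining $x-2r$ variables satisfy no unary predicate. Step $i$ is *straight* if it consists of the literals

$$F(u_i,u_{i+1}),\quad F(v_i,v_{i+1}),\quad\neg F(u_i,v_{i+1}),\quad\neg F(v_i,u_{i+1}),$$

and *crossed* if all four signs are reversed. The rule $Q_0$ has only straight steps, and $Q_1$ has exactly one crossed step.

Exchanging the names $u_i$ and $v_i$ toggles two consecutive steps, so only the parity of the number of crossed steps matters. No set of $x$ constants satisfies both rules. Following $F$ from each type to the next gives two cycles under $Q_0$ and one cycle under $Q_1$.

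**Proposition 8.** *There is a constant $\lambda\ge1$ for which $\Pr[Q_0\ne Q_1]\to1/2$. For $\varepsilon=2/5$ and large $L$, the class $\{Q_0,Q_1\}$ then has window number exactly $r$.*

*Proof.* Complement $F$ on all pairs whose first constant has type $i$ and whose second has type $i+1$. This operation preserves the distribution and exchanges the two classifiers. If $D<r$, then for each value of $I_D$ some type $i$ is absent from $[D]$. The operation for this $i$ leaves $I_D$ unchanged. Hence $d_D(Q_0,Q_1)=0$.

Let $X$ be the number of $x$-cliques. It converges in law to a Poisson variable of mean $\lambda^{\binom x2}/x!$ [11, Theorem 3.19]. By (3), the cliques are vertex-disjoint with probability $1-o(1)$. A clique satisfies each rule with the same constant probability $\xi>0$, and disjoint cliques behave independently.

Choose $\lambda$ so that $\xi\lambda^{\binom x2}/x!=\ln2$. The numbers of cliques satisfying $Q_0$ and $Q_1$ then converge to independent Poisson variables of mean $\ln2$. This gives the first claim.

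To bound $d_r$, let $\chi$ be $0$ unless constant $i$ has type $i$ for every $i\le r$. In that case, let $\chi=(-1)^m$, where $m$ counts the false atoms $F(i,i+1)$ around the cycle. When $\chi\ne0$, it equals $1$ if $[r]$ lies in a clique satisfying $Q_0$, and $-1$ if $[r]$ lies in a clique satisfying $Q_1$.

We compute $\mathbb E[(Q_0-Q_1)\chi]$ conditionally on the graph $E$. There are three cases.

- Some pair $\{i,i+1\}$ lies in no clique. Both rules then ignore $F(i,i+1)$, and the expectation is $0$.
- Every such pair lies in a clique, and the cliques are disjoint. One clique then contains $[r]$, and the expectation is a positive constant times $(1-\xi)^{X-1}$. This case occurs with $X=1$ with probability $\Theta(L^{-r})$.
- Every such pair lies in a clique, and some cliques overlap. By symmetry, this has probability $O(L^{-r})\,\mathbb E[X^r\mathbf 1_{\text{overlap}}]$. By Cauchy–Schwarz and the bounded moments of $X$, this is $o(L^{-r})$.

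Since $\chi$ depends only on $I_r$, we get $d_r(Q_0,Q_1)=\Omega(L^{-r})$, which exceeds $L^{-3r}$. □

The *clique hypothesis* states that, for some $\beta>0$ and all large $x$, the $x$-clique has $\kappa\ge\beta x$ for all large $L$. It is unproved. The evidence for it is Rossman's work on detecting $x$-cliques at the threshold. He proved lower bounds of order $L^{x/4}$ for bounded-depth circuits [14], and for monotone circuits that succeed at two suitably separated threshold densities, where the exponent is tight up to an additive constant [15].

**Corollary 9.** *Take $r=\lfloor x/2\rfloor$. The clique hypothesis holds if and only if there is a $\beta'>0$ such that, for all large $x$ and then all large $L$, learning $\{Q_0,Q_1\}$ with error $1/5$ requires size $L^{\beta'x}$.*

*Proof.* The forward direction follows from Theorem 7 and Proposition 8, with $a=2$ and $c=1/2$.

Conversely, take a matcher of size $L^\kappa$. Given a planted instance of density $p$, keep each edge with probability $1/\lambda$, run the matcher, and return a uniform member of the set of embeddings it lists. The planted clique survives with constant probability, and the expected number of embeddings is bounded by (3). This is a $V(G)$-guesser with constant yield.

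By Lemma 5, a circuit of size $L^{O(\kappa+1)}$ lists $s$ with probability $1-o(1)$. In an unplanted graph, the expected number of embeddings that this circuit misses equals its failure probability times the expected number of embeddings. This is $o(1)$.

We can thus evaluate both rules with error $o(1)$, and a constant number of examples identifies the target. So the pair is learnable in size $L^{O(\kappa+1)}$, and the learning lower bound forces $\kappa$ to be at least a fixed multiple of $x$. □

## 6 CONCLUSION

Bias windows were introduced to keep induction affordable. For guarded theories at the phase transition, we have shown that they lose little whenever the guard is expanding and hard to match. The smallest window that separates a class then determines its learning cost, up to constants in the exponent. Under the clique hypothesis, an exponent linear in the number of variables, as in the running time of [12], is unavoidable even for single rules, random examples and noiseless labels.

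The result has limits. Our window learner uses short rules to choose among long theories, so it need not return a theory from the window. It also relies on candidate profiles computed in advance. The reductions are non-uniform, and their constants are far from tight. Finally, Theorem 3 covers every theory, but the passage to matching uses regular, vertex-transitive guards. Extending that step to arbitrary rules would give a map of the whole relational space.
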